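\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Max}{Max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\title{Extreme points of a sliced Wasserstein ball\\ about a measure with finite support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, for the sliced Wasserstein metric of order $1<p<\infty$ on $\R^d$, $d\ge2$, a ball about the empirical measure of an even number of distinct points is the weak closure of its extreme points. Moreover, among the continuous losses vanishing at infinity for which the ball is a binding constraint, a Baire generic loss has a unique worst-case distribution, and this distribution has no atoms. For an odd number $n\geq 3$ of distinct points, both statements hold up to a mass of $1/n$, and an exception does occur when the radius is large. For an arbitrary center with finite support, the extreme points all have finite support only when the center is a Dirac mass.
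\end{abstract}

\section{Introduction}

In \cite{OS}, Owhadi and Scovel, sharpening a result of Wozabal \cite{Woz}, prove that the extreme points of a Kantorovich, Monge-Wasserstein or Prokhorov ball about a measure with $n$ atoms are supported on at most $n+2$ points. For worst-case distributions over Wasserstein balls, the number was lowered to $n+1$ by Gao and Kleywegt \cite{GK}, see also Yue, Kuhn and Wiesemann \cite{YKW}. Results of this kind reduce optimization over a ball about an empirical measure to a finite dimensional problem. In high dimension the Wasserstein metric is often replaced by the sliced metric of Rabin, Peyr\'e, Delon and Bernot \cite{RPDB}, which averages transport costs over one dimensional projections and whose rate of empirical convergence does not deteriorate with the dimension \cite{Nad}. Kitagawa and Takatsu \cite{KT} examine which properties survive this replacement, and balls of the max-sliced variant serve as ambiguity sets in \cite{MRVW}. We know of no earlier study of the extreme points of a sliced ball.

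Here we ask what slicing does to the theorem of Owhadi and Scovel. For orders $1<p<\infty$ and dimensions $d\ge 2$, it replaces a finite dimensional set of extreme points with a dense one, already for a center with two equal atoms. More generally, the ball about the empirical measure of an even number of distinct points is, like the simplex of Poulsen \cite{Pou}, the closure of its extreme points. Furthermore, the worst-case distribution of a generic continuous loss, when the constraint binds, has no atoms at all. For an odd number $n\ge3$ of distinct points it has at most two atoms, of total mass at most $1/n$.

To see where the difference comes from, recall that \cite{OS} lifts the ball to a set of couplings defined by $n+1$ moment constraints and applies the theorem of Winkler \cite{Win} on the extreme points of moment sets; see \cite{BNS,HKW} for recent treatments of the latter. For the sliced ball, a perturbation within a boundary face must preserve certain quantiles of every projection. These are infinitely many constraints, but for a measure with finite support they are usually slack, because the quantile hyperplane usually passes through an atom.

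Our approach is to activate these constraints on a small scale. We split an atom lying on a quantile hyperplane into a cluster whose points are exchanged one for another as the hyperplane turns, which forces their masses to vary together. The exchanges are the edges of a dissection graph in the sense of Lov\'asz \cite{Lov} and Erd\H{o}s, Lov\'asz, Simmons and Straus \cite{ELSS}. The parity of $n$ enters because every point lies on a median hyperplane, whereas points of large halfspace depth, in the sense of Tukey \cite{Tuk}, lie on no other relevant quantile hyperplane. The remaining tools are standard: one dimensional transport duality \cite{San}, averaged over directions as in \cite{KT}, and Baire category arguments of the kind used in ergodic optimization \cite{JLLZ}.

The main results are stated in Section \ref{sec_main}. Section \ref{sec_faces} develops the splitting construction for any center with finite support, and Section \ref{sec_emp} specializes it to empirical measures. General lemmas are collected in Section \ref{sec_app} and the proofs are in Section \ref{sec_proofs}.

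\section{Main Results}\label{sec_main}

Throughout, $d\ge2$, $1<p<\infty$ and $\epsilon>0$. Let $\M$ denote the Borel probability measures on $\R^d$ with finite $p$-th moment, $W_p$ the Wasserstein metric, and $\sigma$ the uniform probability measure on the unit sphere $S$. For $\theta\in S$, let $\nu^\theta$ be the image of $\nu$ under $z\mapsto\theta\cdot z$. Fix a center
\[\mu=\sum_{i=1}^n\beta_i\delta_{y_i},\qquad \beta_i>0,\quad y_1,\dots,y_n \text{ distinct},\]
and call it \emph{empirical} when every $\beta_i$ is $1/n$. The $p$-th power of the sliced Wasserstein distance from $\nu$ to $\mu$ is
\begin{equation}\label{eq_Phi}
\Phi(\nu):=\int_S W_p(\nu^\theta,\mu^\theta)^p\,d\sigma(\theta)
=\int_S\int_0^1|Q_{\nu^\theta}(u)-Q_{\mu^\theta}(u)|^p\,du\,d\sigma(\theta),
\end{equation}
where $Q$ denotes the quantile function, see \cite[Ch.~2]{San}. The ball and its sphere are
\[B:=\{\nu\in\M:\Phi(\nu)\le\epsilon^p\},\qquad \partial B:=\{\nu\in\M:\Phi(\nu)=\epsilon^p\}.\]
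The function $\Phi$ is convex, $W_p$-continuous and weakly lower semicontinuous, and $p$-th moments are bounded on $B$. Hence $B$ is convex and compact in the weak topology, which we use unless another is named.

Let $C_0$ be the space of continuous functions on $\R^d$ vanishing at infinity, with the uniform norm. For a loss $f\in C_0$, the set $\Max(f)$ of maximizers of $\nu\mapsto\int f\,d\nu$ over $B$ is a closed face of $B$. When it is a single point, that point is \emph{exposed}. The losses for which the constraint binds form the nonempty open set
\[\LL:=\Bigl\{f\in C_0:\max_{\nu\in B}\int f\,d\nu<\sup f\Bigr\}.\]
The total variation distance of two measures is $\sup_A|\nu(A)-\nu'(A)|$.

\begin{thm}\label{thm_dense}
Let $\mu$ be empirical, with $n\ge2$.
\begin{enumerate}
\item[(i)] If $n$ is even, then the finitely supported exposed points of $B$ which lie on $\partial B$ are $W_p$-dense in $\partial B$ and weakly dense in $B$. In particular,
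\[\overline{\ext(B)}=B.\]
\item[(ii)] If $n$ is odd, then every $\nu\in B$ is within total variation distance $1/n$ of a member of $\overline{\ext(B)}$.
\end{enumerate}
\end{thm}

Theorem \ref{thm_odd} below determines exactly when the extreme points are dense for odd $n$. The exposed points of Theorem \ref{thm_dense} have finite support, but those selected by a typical loss do not.

\begin{thm}\label{thm_generic}
Let $\mu$ be empirical, with $n\ge2$. For every $f$ in a dense $G_\delta$ subset of $\LL$, the set $\Max(f)$ consists of one measure $\nu_f$, and
\begin{enumerate}
\item[(i)] if $n$ is even, $\nu_f$ has no atoms;
\item[(ii)] if $n$ is odd, $\nu_f$ has at most two atoms, of total mass at most $1/n$.
\end{enumerate}
\end{thm}

For arbitrary weights we obtain the following dichotomy.

\begin{thm}\label{thm_weights}
If $n=1$, every extreme point of $B$ is supported on at most two points. If $n\ge2$, then, whatever the weights and the radius, $B$ has an exposed point with a nonzero atomless part.
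\end{thm}

The proofs use the strict convexity of $|\cdot|^p$ and do not cover $p=1$. Note also that genericity refers to the uniform norm, so that Theorem \ref{thm_generic} makes no assertion about a given smooth loss.

\section{Computation of faces}\label{sec_faces}

Let $n\ge2$, with arbitrary weights. Call a direction $\theta$ \emph{regular} if the numbers $\theta\cdot y_i$ are distinct. The regular directions have full measure and form finitely many connected open \emph{chambers}. When a regular direction is under discussion we label the atoms of $\mu$ so that $b_i:=\theta\cdot y_i$ increases with $i$, and put $t_i:=\beta_1+\dots+\beta_i$ and $t_0:=0$. We call $t_1,\dots,t_{n-1}$ the \emph{levels} of $\theta$. They are constant on each chamber.

A \emph{window} is a pair $(C,t)$, where $C$ is a connected component of the interior of the closure of the set of regular directions having $t$ as a level. Every regular $\theta\in C$ then has the level $t$. There are finitely many windows, and with $(C,t)$ its \emph{opposite} $(-C,1-t)$ is also a window. For an empirical center the windows are $(S,k/n)$, $0<k<n$.

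\subsection{Subordinate measures}

Let $\nu$ have finite support. We say that a probability measure $\nu'$ is \emph{subordinate} to $\nu$, and write $\nu'\prec\nu$, if $\supp\nu'\subset\supp\nu$ and, for every window $(C,t)$ and every halfspace $H=\{z:\theta\cdot z<s\}$ with $\theta\in C$,
\begin{equation}\label{eq_sub}
\nu(H)\le t\quad\Longrightarrow\quad\nu'(H)\le t.
\end{equation}
The opposite window gives the same implication with $\ge$, and hence with $=$. The relation is preserved when both measures are translated by the same vector.

For a bounded Borel map $a:S\to\R^n$ define the potential
\[\varphi_a(x):=\int_S\Bigl(\min_i\bigl(|\theta\cdot(x-y_i)|^p+a_i(\theta)\bigr)-\sum_i\beta_ia_i(\theta)\Bigr)d\sigma(\theta).\]
It tends to $+\infty$ at infinity, it is Lipschitz on each bounded set uniformly in $a$, and $\|\varphi_a-\varphi_{a'}\|_\infty\le2\|a-a'\|_\infty$. For regular $\theta$, the function
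\[g_i(s):=|s-b_i|^p-|s-b_{i+1}|^p\]
is strictly increasing. By Lemma \ref{lem_potential}, $\int\varphi_a\,d\nu\le\Phi(\nu)$, with equality exactly when, for almost every $\theta$ and all $i<n$,
\begin{equation}\label{eq_q}
a_{i+1}(\theta)-a_i(\theta)=g_i(q_i)\quad\text{for some $t_i$-quantile $q_i$ of $\nu^\theta$}.
\end{equation}
Here the $t$-quantiles are the points of the interval $[Q_{\nu^\theta}(t-),Q_{\nu^\theta}(t+)]$. We call $a$ \emph{central} for $\nu$ if \eqref{eq_q} holds with each $q_i$ in the relative interior of its interval. Choosing midpoints shows that central maps exist.

\begin{lem}\label{lem_face}
Let $\nu\in\partial B$ have finite support and let $a$ be central for $\nu$. Suppose that $f\in C_0$, $\lambda>0$ and $c\in\R$ satisfy $f\le\lambda\varphi_a+c$, with equality exactly on $\supp\nu$. Then $\nu\in\Max(f)$, and every member of $\Max(f)$ is subordinate to $\nu$. Moreover, such an $f$ exists in $\LL$.
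\end{lem}

In particular, some extreme point of $B$ is subordinate to $\nu$, and $\nu$ is exposed if no other measure is subordinate to it.

\subsection{Splitting an atom}

To \emph{split} an atom is to replace it by a finite \emph{cluster} of nearby atoms with the same total mass. Let $x$ be an atom, of mass $w$, of a measure $\nu$ with finite support. We say that $x$ is \emph{pinned} at the window $(C,t)$ in the direction $\theta\in C$ if no other atom $z$ has $\theta\cdot z=\theta\cdot x$ and
\[m<t<m+w,\qquad\text{where } m:=\nu\{z:\theta\cdot z<\theta\cdot x\}.\]

\begin{lem}\label{lem_split}
Let $x$ be pinned and $u>0$. Then $x$ can be split, into a cluster arbitrarily close to $x$, so that the resulting measure $\hat\nu$ has the property stated in either of the following cases.
\begin{enumerate}
\item[(i)] If $t-m$ and $m+w-t$ are integer multiples of $u$: the points of the cluster have mass $u$, and every $\nu'\prec\hat\nu$ gives them equal masses.
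\item[(ii)] If $u<\min(t-m,m+w-t)$: the points of the cluster have mass at most $u$, and every $\nu'\prec\hat\nu$ gives each of them mass at most $u/(w-2u)$.
\end{enumerate}
These properties persist if the atoms of $\hat\nu$ are then moved slightly, or if atoms outside the cluster are split into sufficiently small clusters.
\end{lem}

\subsection{Swept atoms}

Now let $\nu\in\M$ be arbitrary. An atom $x$ of $\nu$ \emph{reaches} the window $(C,t)$ if
\[\nu\{z\ne x:\theta\cdot z\le\theta\cdot x\}<t\quad\text{for some }\theta\in C,\]
and it is \emph{swept} if it reaches both some window and its opposite. We write $W_\infty(\nu,\hat\nu)\le r$ when the two measures have a coupling which moves no point farther than $r$.

\begin{lem}\label{lem_shatter}
Let $\nu$ have compact support and let $r,\delta>0$. There is a measure $\hat\nu$ with finite support and $W_\infty(\nu,\hat\nu)\le r$ such that no $\nu'\prec\hat\nu$ has a swept atom of mass at least $\delta$.
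\end{lem}

Combining Lemmas \ref{lem_face} and \ref{lem_shatter} with duality gives the general result behind Theorems \ref{thm_generic} and \ref{thm_weights}.

\begin{thm}\label{thm_swept}
For every $f$ in a dense $G_\delta$ subset of $\LL$, the set $\Max(f)$ consists of one measure, and this measure has no swept atom.
\end{thm}

\section{The sliced ball about an empirical measure}\label{sec_emp}

Let $\mu$ be empirical with $n\ge2$. We shall need only the window $(S,t)$ with $t:=\lfloor n/2\rfloor/n$, and its opposite. The set of \emph{deep points} of $\nu$ is
\[D(\nu):=\bigl\{x\in\R^d:\nu\{z:\theta\cdot z<\theta\cdot x\}>t\ \text{ for all }\theta\in S\bigr\}.\]
The mass appearing here is lower semicontinuous in $(\nu,x,\theta)$ and $S$ is compact, so the condition $x\in D(\nu)$ is open in $(\nu,x)$. Comparing a direction with its negative shows that $D(\nu)$ is empty for even $n$, and that $\nu(D(\nu))\le1-2t=1/n$ for odd $n$.

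Say that a measure with finite support is in \emph{general position} if its weights are rational, no set of its atoms has mass $t$, any $d+1$ or fewer atoms are affinely independent, and no two distinct pairs of atoms have parallel differences. Such measures are $W_p$-dense in $\M$.

\begin{lem}\label{lem_rigid}
Let $\nu$ be in general position. By splitting some atoms which are not deep into arbitrarily small clusters, one obtains a measure $\hat\nu$ such that every $\nu'\prec\hat\nu$ agrees with $\hat\nu$ outside the set of deep atoms of $\nu$.
\end{lem}

Deep points are therefore the only possible obstruction to density, and they are a real one.

\begin{thm}\label{thm_odd}
Let $\mu$ be empirical, with $n\ge3$ odd.
\begin{enumerate}
\item[(i)] If no measure in $B$ has a deep point, the conclusions of Theorem \ref{thm_dense}(i) hold.
\item[(ii)] If some measure in $B$ has a deep point, then $\ext(B)$ is not dense in $B$. Moreover, for all $f$ in a nonempty open subset of $\LL$, every extreme point of $\Max(f)$ has an atom.
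\end{enumerate}
\end{thm}

For odd $n$ the origin is a deep point of the standard Gaussian measure. Hence the second case occurs for all large $\epsilon$, and the distinction between even and odd $n$ cannot be removed from Theorem \ref{thm_dense} or Theorem \ref{thm_generic}.

\section{Appendix}\label{sec_app}

\subsection{Potentials}

The first lemma is the usual duality for transport to a discrete measure on the line. We include the proof since we need the case of equality.

\begin{lem}\label{lem_potential}
For $\nu\in\M$ we have $\int\varphi_a\,d\nu\le\Phi(\nu)$, with equality if and only if \eqref{eq_q} holds for almost every $\theta$ and all $i<n$.
\end{lem}

\begin{proof}
Fix a regular $\theta$, and write $Q:=Q_{\nu^\theta}$ and $F_i(s):=|s-b_i|^p+a_i$. Then
\[W_p(\nu^\theta,\mu^\theta)^p+\sum_i\beta_ia_i=\sum_i\int_{t_{i-1}}^{t_i}F_i(Q(u))\,du\ge\int\min_iF_i\,d\nu^\theta,\]
with equality if and only if, for each $i$, the function $F_i$ attains the minimum at $Q(u)$ for almost every $u\in(t_{i-1},t_i)$. In that case $F_i-F_{i+1}=g_i+a_i-a_{i+1}$ is nonpositive at $Q(t_i-)$ and nonnegative at $Q(t_i+)$, which gives \eqref{eq_q}. Conversely, if \eqref{eq_q} holds, then $q_1\le\dots\le q_{n-1}$ and $F_i-F_{i+1}=g_i-g_i(q_i)$. Thus $F_i$ attains the minimum between $q_{i-1}$ and $q_i$, where $q_0=-\infty$ and $q_n=+\infty$, and this range contains $Q(u)$ for $t_{i-1}<u<t_i$. Integration over $\theta$ completes the proof.
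\end{proof}

\subsection{Translation onto the sphere}

Let $\tau_v\nu$ denote the translate of $\nu$ by $v\in\R^d$.

\begin{lem}\label{lem_translate}
Every $\nu\in B$ has a translate in $\partial B$. If $\nu_k\in B$ converge weakly to $\nu\in\partial B$, there are $v_k\to0$ with $\tau_{v_k}\nu_k\in\partial B$. Finally, $\partial B$ is weakly dense in $B$.
\end{lem}

\begin{proof}
Translation adds $\theta\cdot v$ to $Q_{\nu^\theta}$ in \eqref{eq_Phi}, so $v\mapsto\Phi(\tau_v\nu)$ is continuous, strictly convex and coercive. This gives the first assertion. If $\nu\in\partial B$, strict convexity provides arbitrarily short $v$ with $\Phi(\tau_v\nu)>\epsilon^p$. By lower semicontinuity, $\Phi(\tau_v\nu_k)>\epsilon^p$ for large $k$, so some point of the segment $[0,v]$ translates $\nu_k$ into $\partial B$. This gives the second assertion. If $\Phi(\nu)<\epsilon^p$ and $\eta>0$ is small, then $\Phi((1-\eta)\nu+\eta\delta_x)$ is less than $\epsilon^p$ at $x=0$ and tends to infinity with $|x|$. It therefore takes the value $\epsilon^p$, which gives the third.
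\end{proof}

\subsection{Mass transported to a single atom}

The moment counting of \cite{Win,OS} still applies to a part of a measure which the levels never divide.

\begin{lem}\label{lem_two}
Let $n\ge1$, $\nu\in\ext(B)$, and let $G$ be a Borel set. Suppose that for almost every $\theta$ there is an index $i=i(\theta)$, depending only on the chamber of $\theta$, such that for all $x\in G$
\[t_{i-1}\le\nu\{z:\theta\cdot z<\theta\cdot x\}\le\nu\{z:\theta\cdot z\le\theta\cdot x\}\le t_i.\]
Then $\nu|_G$ is supported on at most two points, and $\nu(G)\le\max_i\beta_i$.
\end{lem}

\begin{proof}
The monotone coupling of $\nu^\theta$ and $\mu^\theta$ sends the whole projection of $\nu|_G$ to $b_{i(\theta)}$, which gives the bound on $\nu(G)$. Put $\omega(x):=\int|\theta\cdot x-b_{i(\theta)}|^p\,d\sigma(\theta)$. If $\nu|_G$ is not supported on two points, there is a nonzero $h\in L^\infty(\nu)$, vanishing outside $G$, with $|h|\le1$ and $\int h\,d\nu=\int h\omega\,d\nu=0$. Transport $(1\pm h)\nu$ in each direction by the same rule as $\nu$. The result is still $\mu^\theta$, and the average cost is $\Phi(\nu)$. Hence $(1\pm h)\nu\in B$, contradicting extremality.
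\end{proof}

\subsection{Lower sets of affine functions}

\begin{lem}\label{lem_lines}
For integers $j,k\ge1$ there are $j+k$ affine functions on $\R$ and a finite set $\Sigma\subset\R$, at each point of which they take distinct values, with the following property. If real weights are assigned to the functions, and the total weight of the $j$ lowest is the same at every $s\in\Sigma$, then all the weights are equal.
\end{lem}

\begin{proof}
For $j=k=1$ take two crossing lines and a point on each side of the crossing. Given a solution for $(j,k)$, choose a new point $s^*>\max\Sigma$ at which the values are distinct.

To pass to $(j,k+1)$, add a function lying above the others on $\Sigma$ and below them at $s^*$. The conditions on $\Sigma$ give the old functions a common weight $\kappa$. At $s^*$, the new weight $\kappa'$ must satisfy $\kappa'+(j-1)\kappa=j\kappa$.

To pass to $(j+1,k)$, add a function lying below the others on $\Sigma$ and above them at $s^*$. Again the old functions have a common weight $\kappa$, and now $\kappa'+j\kappa=(j+1)\kappa$. In both cases $\kappa'=\kappa$.
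\end{proof}

\section{Proofs}\label{sec_proofs}

If $f_k\to f$ in $C_0$ and $\nu_k\in\Max(f_k)$, then every limit point of $(\nu_k)$ lies in $\Max(f)$. Since $B$ is compact, it follows that
\begin{equation}\label{eq_usc}
\{f\in C_0:\Max(f)\cap F=\emptyset\}\ \text{ is open for every closed }F\subset B.
\end{equation}

\subsection{Proof of Theorem \ref{thm_dense}}

Let $\nu\in\partial B$. Mixing it with a small multiple of $\mu$ and then approximating, we find $\nu_k\to\nu$ in $W_p$, with $\nu_k$ in general position and $\Phi(\nu_k)<\epsilon^p$. Apply Lemma \ref{lem_rigid} with clusters so small that $\hat\nu_k\in B$ and $\hat\nu_k\to\nu$ in $W_p$. By Lemma \ref{lem_translate} there are translates $\tilde\nu_k\in\partial B$ of $\hat\nu_k$ which still converge to $\nu$ in $W_p$. Every measure subordinate to $\tilde\nu_k$ is within total variation distance $\nu_k(D(\nu_k))$ of $\tilde\nu_k$.

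If no measure in $B$ has a deep point, in particular if $n$ is even, then this distance is zero, and $\tilde\nu_k$ is exposed by Lemma \ref{lem_face}. Since $\partial B$ is weakly dense in $B$, this proves (i), and also Theorem \ref{thm_odd}(i).

For odd $n$, Lemma \ref{lem_face} gives extreme points within distance $1/n$ of $\tilde\nu_k$. The total variation distance is weakly lower semicontinuous and $\overline{\ext(B)}$ is compact, so the measures within distance $1/n$ of a member of $\overline{\ext(B)}$ form a closed set. This set contains each $\tilde\nu_k$, hence $\partial B$, hence $B$.

\subsection{Proof of Theorem \ref{thm_swept}}

The function $f\mapsto\max_B\int f\,d\nu$ is convex and continuous on the separable Banach space $C_0$. By Mazur's Theorem \cite[Thm.~1.20]{Phe} it is G\^ateaux differentiable on a dense $G_\delta$ set. Every maximizer is a subgradient, so on this set the maximizer is unique.

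For $\delta>0$, let $F_\delta$ consist of those $\nu\in B$ for which there are a point $x$, with $|x|\le1/\delta$ and $\nu\{x\}\ge\delta$, and a pair of opposite windows, such that for each window $(C,t)$ of the pair
\[\nu\{z:\theta\cdot z<\theta\cdot x+\delta\}-\nu\{x\}\le t-\delta\quad\text{for some $\theta\in S$ with }\dist(\theta,S\setminus C)\ge\delta.\]
The left side is lower semicontinuous in $(\nu,x,\theta)$ and $\nu\{x\}$ is upper semicontinuous in $(\nu,x)$, so $F_\delta$ is closed. Every member of $F_\delta$ has a swept atom of mass at least $\delta$, and every $\nu\in B$ with a swept atom lies in $F_\delta$ for all small $\delta$. By \eqref{eq_usc} and Baire's Theorem, it suffices to fix $\delta$ and $f\in\LL$, and to find $f_k\to f$ with $\Max(f_k)\cap F_\delta=\emptyset$.

\medskip\noindent\emph{Step 1: multipliers.} The function $V(s):=\max\{\int f\,d\nu:\Phi(\nu)\le s\}$, $s\ge0$, is concave and nondecreasing, and its limit at infinity is $\sup f>V(\epsilon^p)$. So it is strictly increasing on $[0,\epsilon^p]$, and its supergradients on $[\epsilon^p/2,\epsilon^p]$ lie in a compact subset of $(0,\infty)$. Take $s_k\in[\epsilon^p/2,\epsilon^p)$ tending to $\epsilon^p$, a maximizer $\nu_k$ for $V(s_k)$, and a supergradient $\lambda_k$ at $s_k$. Then $\Phi(\nu_k)=s_k$, and $\nu_k$ maximizes $\int f\,d\nu-\lambda_k\Phi(\nu)$ over $\M$, with the value $c_k:=V(s_k)-\lambda_ks_k$. Passing to a subsequence, $\nu_k$ converges to a member of $\Max(f)$, which lies in $\partial B$ because $V$ is strictly increasing on $[0,\epsilon^p]$.

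\medskip\noindent\emph{Step 2: potentials.} Let $\gamma:=\frac12\min_i\beta_i$. Since $B$ is tight, the quantiles in \eqref{eq_q} are uniformly bounded for all the measures $(1-\gamma)\nu_k+\gamma\nu$, $\nu\in\M$. Hence there is an $R$, independent of $k$, such that the convex function
\[\Phi_R(\nu):=\sup_{\|a\|_\infty\le R}\int\varphi_a\,d\nu\]
agrees with $\Phi$ at these measures, among which is $\nu_k$. The concave function $\int f\,d\nu-\lambda_k\Phi_R(\nu)$ equals $c_k$ at $\nu_k$ and is at most $c_k$ at each of these mixtures. It is therefore at most $c_k$ on all of $\M$.

The set $\{\|a\|_\infty\le R\}$ is convex and weakly compact in $L^2(\sigma;\R^n)$. The expression $\int(f-\lambda_k\varphi_a)\,d\nu$ is affine in $\nu$, and it is convex and norm continuous, hence weakly lower semicontinuous, in $a$. Under these conditions the minimax theorem of Fan \cite{Fan} allows the minimum over $a$ and the supremum over $\nu$ to be exchanged. We obtain a map $a^k$ with $\|a^k\|_\infty\le R$ and
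\[f\le\lambda_k\varphi_{a^k}+c_k\quad\text{on }\R^d.\]
Integrating against $\nu_k$ and using Lemma \ref{lem_potential}, we see that $\int\varphi_{a^k}\,d\nu_k=\Phi(\nu_k)$ and that the inequality is an equality on $\supp\nu_k$. Since $\varphi_{a^k}\ge\varphi_0-2R$, the supports of the $\nu_k$ lie in a fixed compact set.

\medskip\noindent\emph{Step 3: the perturbed loss.} Apply Lemma \ref{lem_shatter} to $\nu_k$, with $r\le1/k$ so small that the result lies in $B$, and translate the result by Lemma \ref{lem_translate}. We obtain finitely supported $\hat\nu_k\in\partial B$ and positive $r_k\to0$ with $W_\infty(\nu_k,\hat\nu_k)\le r_k$, such that no measure subordinate to $\hat\nu_k$ lies in $F_\delta$.

The endpoints of the quantile intervals of $\nu_k^\theta$ and $\hat\nu_k^\theta$ differ by at most $r_k$. Thus each quantile which \eqref{eq_q} associates with $a^k$ can be moved, measurably in $\theta$ and by at most $2r_k$, into the relative interior of the corresponding interval for $\hat\nu_k^\theta$. Keeping the first coordinate of $a^k$ and defining the others by \eqref{eq_q}, we obtain maps $\hat a^k$, central for $\hat\nu_k$, with $\|\hat a^k-a^k\|_\infty\to0$.

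Put $G_k:=\lambda_k\varphi_{\hat a^k}+c_k$. By Step 2 and the local equicontinuity of the potentials, there are $\eta_k\to0$, which we may assume to lie in $(0,1)$, such that
\[f\le G_k+\eta_k\ \text{ on }\R^d,\qquad G_k\le f+\eta_k\ \text{ on }\supp\hat\nu_k.\]
Choose a ball $K$ which contains all these supports and outside which $G_k>\|f\|_\infty+1$ for all $k$. Let $\chi:\R^d\to[0,1]$ be continuous, compactly supported and equal to $1$ on $K$, and define
\[f_k:=\min(f+\eta_k\chi,\,G_k)-\eta_k\chi\min\bigl(1,\dist(\cdot,\supp\hat\nu_k)\bigr).\]
Then $f_k\in C_0$, $\|f_k-f\|_\infty\le2\eta_k$, and $f_k\le G_k$ with equality exactly on $\supp\hat\nu_k$. By Lemma \ref{lem_face}, every member of $\Max(f_k)$ is subordinate to $\hat\nu_k$, and so lies outside $F_\delta$.

\subsection{Proof of Theorem \ref{thm_generic}}

Let $f$ be as in Theorem \ref{thm_swept}. Its maximizer $\nu$ is an extreme point of $B$. By Fubini's Theorem, for almost every $\theta$,
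\begin{equation}\label{eq_null}
\nu\{z\ne x:\theta\cdot z=\theta\cdot x\}=0\quad\text{for every atom $x$ of $\nu$}.
\end{equation}
Let $t=\lfloor n/2\rfloor/n$. Since $t\le1-t$, an atom reaching $(S,t)$ would also reach $(S,1-t)$, and so be swept. Hence, for almost every $\theta$ and every atom $x$,
\[\nu\{z:\theta\cdot z<\theta\cdot x\}\ge t\quad\text{and}\quad\nu\{z:\theta\cdot z>\theta\cdot x\}\ge t.\]
For even $n$ this leaves no mass for $x$. For odd $n$, Lemma \ref{lem_two} applies to the set of atoms with $i=(n+1)/2$.

\subsection{Proof of Theorem \ref{thm_weights}}

For $n=1$ apply Lemma \ref{lem_two} with $G=\R^d$. Now let $n\ge2$.

First we show that an extreme point $\nu$ without swept atoms has finitely many atoms. Let $(C,t)$ be a window and let $\theta\in C$ satisfy \eqref{eq_null}. An atom $x$ which reaches $(C,t)$ does not reach its opposite, so
\begin{equation}\label{eq_side}
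\begin{aligned}
\nu\{z:\theta\cdot z\le\theta\cdot x\}&\le t&&\text{if $x$ reaches }(C,t),\\
\nu\{z:\theta\cdot z<\theta\cdot x\}&\ge t&&\text{otherwise}.
\end{aligned}
\end{equation}
Classify the atoms by the set of windows they reach. There are finitely many classes, and by \eqref{eq_side} and Lemma \ref{lem_two} each has at most two members.

Fix a regular direction $\theta_0$ and let $y_1$ be the lowest atom of $\mu$ in this direction. The directions in which $y_1$ is strictly lowest form a connected open proper subset $U$ of $S$, and $U\subset C$ for a window $(C,\beta_1)$. Since $S$ is connected, $U$ has a boundary point $e$, and $e\cdot y_1=e\cdot y_j$ for some $j\ne1$. Move $y_1$ to $x_1:=y_1+\eta e$, with $\eta>0$ so small that the new measure is in $B$ and the order of the atoms in the direction $\theta_0$ is unchanged. Choose $\theta_1\in U$ so close to $e$ that $\theta_1\cdot y_j<\theta_1\cdot x_1$. Let $\nu_0\in\partial B$ be a translate of the new measure. The $n-1$ levels of $\theta_0$ show that $\nu_0$ is the only measure subordinate to $\nu_0$. By Lemma \ref{lem_face}, $\Max(f_0)=\{\nu_0\}$ for some $f_0\in\LL$.

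Let $N$ be the set of $\nu\in B$ which are sums $\rho+\rho'$ of nonnegative measures, where $\rho$ has mass $\beta_1$ and
\[\theta_l\cdot z\le\theta_l\cdot z'\quad\text{for all }z\in\supp\rho,\ z'\in\supp\rho',\ l=0,1.\]
By tightness, $N$ is closed. It does not contain $\nu_0$, since the condition for $\theta_0$ forces $\rho$ to be the translated atom $x_1$, and then the condition for $\theta_1$ fails. On the other hand, $N$ contains every finitely supported $\nu\in B$ without swept atoms. Indeed, by \eqref{eq_side}, the atoms reaching $(C,\beta_1)$ have total mass $\beta_1$ and lie below the others for almost every $\theta\in C$, and thus weakly below them for every $\theta\in C$.

By \eqref{eq_usc} and Theorem \ref{thm_swept}, some $f$ near $f_0$ exposes a measure outside $N$ without swept atoms. This measure has finitely many atoms and infinite support, so its atomless part is nonzero.

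\subsection{Proof of Theorem \ref{thm_odd}}

Part (i) was proved together with Theorem \ref{thm_dense}. For (ii), note first that, by Lemma \ref{lem_two} with $i=(n+1)/2$, the restriction of an extreme point $\nu$ to $D(\nu)$ is supported on at most two points.

Since some measure in $B$ has a deep point, there are an open set $\mathcal N\subset\M$ meeting $B$ and a nonempty open set $U\subset\R^d$ with $U\subset D(\nu)$ for all $\nu\in\mathcal N$. Mixing with $\mu$, adding a little mass at three points of $U$ and approximating, we find $\nu\in\mathcal N$ in general position with $\Phi(\nu)<\epsilon^p$ and at least three atoms in $U$. Every measure near $\nu$ has three deep points in its support, and so is not extreme.

Apply Lemma \ref{lem_rigid} to $\nu$, with clusters so small that $\hat\nu\in B$ and the set $Z$ of deep atoms of $\nu$ lies in $D(\hat\nu)$. Let $\nu'\prec\hat\nu$. Then $\nu'(Z)=\hat\nu(Z)>0$. Also $Z\subset D(\nu')$, because in each direction the open halfspace below the lowest point of $Z$ has the same mass under $\nu'$ as under $\hat\nu$. Translating $\hat\nu$ into $\partial B$ and using Lemma \ref{lem_face}, we obtain $f\in\LL$ such that every maximizer has a deep point in its support. This is an open condition on the measure, so by \eqref{eq_usc} it holds for all the maximizers of nearby losses. Those which are extreme therefore have an atom.

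\subsection{Proof of Lemma \ref{lem_face}}

For $\nu'\in B$ we have
\[\int f\,d\nu'\le\lambda\int\varphi_a\,d\nu'+c\le\lambda\Phi(\nu')+c\le\lambda\epsilon^p+c,\]
with equality throughout for $\nu'=\nu$. Thus $\nu\in\Max(f)$, and every $\nu'\in\Max(f)$ is supported in $\supp\nu$ and satisfies \eqref{eq_q}. As each $g_i$ is injective, the quantiles in \eqref{eq_q} are the same for $\nu$ and $\nu'$, for almost every $\theta$.

Let $H=\{z:\theta\cdot z<s\}$ be as in \eqref{eq_sub}, with $\nu(H)\le t$. Lowering $s$ slightly and then perturbing $\theta$ does not change $H\cap\supp\nu$. So we may assume that ${\nu'}^\theta$ has a $t$-quantile $q$ in the relative interior of the interval $[q^-,q^+]$ of $t$-quantiles of $\nu^\theta$. Now $s\le q^+$, and no atom of $\nu$ projects into $(q^-,q^+)$. Hence every atom in $H$ projects strictly below $q$, and $\nu'(H)\le t$.

For the last assertion, take a ball $K$ which contains $\supp\nu$ and a point where $\varphi_a>\epsilon^p+1$, and outside which $\varphi_a>1$. Let $\chi:\R^d\to[0,1]$ be continuous, compactly supported and equal to $1$ on $K$. Then $f:=\chi\cdot\bigl(\varphi_a-\min(1,\dist(\cdot,\supp\nu))\bigr)$ satisfies the hypothesis with $\lambda=1$ and $c=0$, and $\sup f>\epsilon^p=\int f\,d\nu$.

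\subsection{Proof of Lemma \ref{lem_split}}

Let $Z$ be the set of atoms below $x$ in the direction $\theta$, and let $e$ be a unit vector orthogonal to $\theta$. To an affine function $\ell(s)=\alpha+\gamma s$ attach the point $x+r(\alpha\theta+\gamma e)$. Its inner product with $\theta+se$ exceeds that of $x$ by $r\ell(s)$. Consider finitely many such functions, taking distinct values at each of finitely many parameters $s$. After rescaling the variable $s$, the directions of the vectors $\theta+se$ lie in $C$, and have the same atoms strictly below and strictly above $x$ as $\theta$ has. Consequently, when $r$ is small, for each of these parameters and each $l$ there is an open halfspace, with direction in $C$ and no atom on its boundary, which contains exactly $Z$ and the points of the $l$ lowest functions. We shall use only finitely many of these halfspaces, which proves the assertion about persistence.

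In case (i), write $t-m=ju$ and $m+w-t=ku$, take the functions of Lemma \ref{lem_lines}, and give each point the mass $u$. For $s\in\Sigma$, the halfspace with $l=j$ has $\hat\nu$-mass $t$, and hence $\nu'$-mass $t$. So the $j$ lowest points always have $\nu'$-mass $t-\nu'(Z)$, and Lemma \ref{lem_lines} applies.

In case (ii), write $t-m=ju+u_-$ and $m+w-t=ku+u_+$, with $j,k\ge1$ and $0<u_\pm\le u$. Again take the $j+k$ functions of Lemma \ref{lem_lines}, each with mass $u$. Add parameters $s_-<\min\Sigma$ and $s_+>\max\Sigma$, and two steeply decreasing functions $\ell_\pm$ with masses $u_\pm$, keeping all values distinct at each parameter. We choose $\ell_-$ to lie above the $j+k$ functions at $s_-$ and below them on $\Sigma\cup\{s_+\}$, and $\ell_+$ to lie above them on $\Sigma\cup\{s_-\}$ and below them at $s_+$.

Let $\kappa_\pm$ be the $\nu'$-masses of the two added points, and use the halfspaces with $l=j+1$. On $\Sigma$ they have $\hat\nu$-mass $t$. So the $j+k$ points have a common $\nu'$-mass $\kappa$, and
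\[\nu'(Z)+\kappa_-+j\kappa=t.\]
At $s_+$ the halfspace has $\hat\nu$-mass $t+u_+-u\le t$, so its $\nu'$-mass $t+\kappa_+-\kappa$ is at most $t$. At $s_-$ it has $\hat\nu$-mass $t-u_-+u\ge t$, so its $\nu'$-mass $t-\kappa_-+\kappa$ is at least $t$. Hence $\kappa_\pm\le\kappa\le1/(j+k)\le u/(w-2u)$.

\subsection{Proof of Lemma \ref{lem_shatter}}

Discretize $\nu$, split each atom into two of generic masses, and perturb the positions. This gives a measure, within $W_\infty$-distance $r/2$ of $\nu$, whose finitely many atoms have distinct masses and no three of which are collinear. Call these atoms \emph{old}.

As long as some old atom is swept for the current measure, take the heaviest such atom $x$. We show below that it is pinned. Split it by Lemma \ref{lem_split}(ii) within distance $r/2$, with $u$ smaller than every old mass and $u/(w-2u)<\delta$. Take the cluster so small that the conclusions for the earlier clusters persist, and perturb it so that again no three atoms are collinear. Each step removes an old atom, so the process ends, with a measure $\hat\nu$ none of whose remaining old atoms is swept.

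To see that $x$ is pinned, let it reach $(C,t)$ and its opposite. The hyperplanes $(z-x)^\perp$, where $z$ runs over the other atoms, are distinct. For $\theta\in C$ outside them, let $m(\theta)$ be the mass strictly below $x$. Perturbing the directions in the definition of reaching, we find that $m(\theta)<t$ for some such $\theta$ and $m(\theta)+w>t$ for another. If $x$ is not pinned, each such $\theta$ satisfies either $m(\theta)+w\le t$ or $m(\theta)\ge t$, and both cases occur.

The set $C$ remains connected when the pairwise intersections of the hyperplanes are removed. So the two cases occur on the two sides of a single hyperplane $(x'-x)^\perp$, near a point of $C$ lying on no other. Let $m$ be the mass below both $x$ and $x'$ there, and $w'$ the mass of $x'$. Then
\[m+w\le t\le m+w'.\]
In particular $m<t<m+w+w'$, so $x'$ reaches both $(C,t)$ and its opposite. Moreover $w'\ge w$, so $x'$ is old, and therefore strictly heavier than $x$. This contradicts the choice of $x$.

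Finally, let $\nu'\prec\hat\nu$. Every point of a cluster has $\nu'$-mass less than $\delta$. Suppose that an old atom $x$ reaches $(C,t)$ as an atom of $\nu'$. After perturbing the direction, the hyperplane through $x$ contains no other atom of $\hat\nu$, and the open halfspace $H$ below it has $\nu'(H)<t$. Subordination gives $\hat\nu(H)<t$, so $x$ also reaches $(C,t)$ as an atom of $\hat\nu$. Hence no old atom is swept for $\nu'$.

\subsection{Proof of Lemma \ref{lem_rigid}}

The hyperplanes $(x-x')^\perp$, where $\{x,x'\}$ runs over the pairs of atoms, are distinct. They divide $S$ into cells $\Gamma$, on each of which the order of the atoms is constant. Let $w_x$ be the mass of $x$ and $m_\Gamma(x)$ the mass below it, and let
\[\pi_\Gamma(x):=\min\bigl(w_x,(t-m_\Gamma(x))_+\bigr)\]
be the contribution of $x$ to the lowest mass $t$. Since no set of atoms has mass $t$, exactly one atom $x_\Gamma$ is pinned at $(S,t)$ in the directions of $\Gamma$. It is not deep.

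Choose $u$ such that $t$ and all the weights are integer multiples of $u$, and choose a direction $\theta_\Gamma$ in each cell. Split the atoms which occur as some $x_\Gamma$ one after another, by Lemma \ref{lem_split}(i), each time using one of the directions $\theta_\Gamma$. Take the clusters so small that the earlier conclusions persist and that, in every direction $\theta_\Gamma$, the clusters are ordered as their atoms were. Regard each remaining atom as a cluster of one point, and call the result $\hat\nu$.

If $\nu'\prec\hat\nu$, then $\nu'=(1+h)\hat\nu$, where $h$ has a constant value $h(x)$ on the cluster of $x$. After a slight perturbation of $\theta_\Gamma$, some halfspace in this direction contains the mass $\pi_\Gamma(x)$ from the cluster of each $x$, and so has $\hat\nu$-mass exactly $t$. Therefore
\begin{equation}\label{eq_cell}
\sum_xh(x)\pi_\Gamma(x)=0\qquad\text{for every }\Gamma.
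\end{equation}

Let $\Gamma$ and $\Gamma'$ be separated by a single hyperplane, so that two consecutive atoms $x,x'$ change places, with $x$ first in $\Gamma$. Let $m$ be the mass below both. If $t\notin(m,m+w_x+w_{x'})$, then $\pi_\Gamma=\pi_{\Gamma'}$ and $x_\Gamma=x_{\Gamma'}$. Otherwise $x_\Gamma,x_{\Gamma'}\in\{x,x'\}$, and $\pi_{\Gamma'}$ is obtained from $\pi_\Gamma$ by transferring the amount
\[\min(w_x,t-m)-(t-m-w_{x'})_+>0\]
from $x$ to $x'$. In this case \eqref{eq_cell} gives $h(x)=h(x')$.

Any two cells are joined by a sequence of such steps. Hence $h(x_\Gamma)$ has the same value $h_0$ for all $\Gamma$, and $h(x)=h_0$ whenever $\pi_\Gamma(x)$ depends on $\Gamma$. An atom with $h(x)\ne h_0$ must therefore have $\pi_\Gamma(x)=w_x$ for all $\Gamma$, or $\pi_\Gamma(x)=0$ for all $\Gamma$. The first alternative, applied to $\Gamma$ and $-\Gamma$, gives $1+w_x\le2t$, which is impossible. So \eqref{eq_cell} reduces to $h_0t=0$. We conclude that $h(x)=0$ unless $m_\Gamma(x)>t$ for every $\Gamma$.

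Such an atom is deep. Indeed, for any $\theta$, the atoms on the hyperplane through $x$ orthogonal to $\theta$ are affinely independent, so the hyperplane can be tilted about $x$ to put all the others strictly above it. Thus $\nu\{z:\theta\cdot z<\theta\cdot x\}=m_\Gamma(x)$ for some $\Gamma$, and this exceeds $t$.

\end{document}
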